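# Differentiating Multi-Parent Particle Filters without Modifying the Forward Pass Has a Polynomial Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter can be differentiated by attaching stop-gradient weights to a run that is otherwise unchanged. We determine how far this idea extends when each particle has $k\ge2$ parents, as in block particle filters and genetic algorithms. We consider systems with bounded potentials and scores whose large-population limit forgets its initial condition at a geometric rate $\rho$. With $N$ particles their forward error is $O(N^{-1/2})$ at every horizon. Over long horizons, however, the best worst-case gradient error of a backward pass that evaluates the model only at recorded particles is of order
$$N^{-\gamma},\qquad \gamma=\frac{\log(1/\rho)}{2\log(1/\rho)+\log k}<\frac12 .$$
Truncated stop-gradient weights attain this rate. The loss comes from the forward pass itself. For any fixed $\beta\in(0,1)$, dividing the same particles into independent populations of size of order $N^\beta$ gives error $O(\sqrt{N^{\beta-1}\log N})$ in each partial derivative, whatever the number of parameters. For $\beta\le1-2\gamma$ and long horizons, this is optimal for such populations up to the logarithm.

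## 1 Introduction

Models fitted with particle methods are increasingly trained by gradient ascent, which requires a derivative of a program that resamples. One option is to replace resampling by a smooth operation (Corenflos et al., 2021). Ścibior and Wood (2021) showed that an ordinary particle filter needs no such change. Weights that equal one on the forward pass, but carry derivatives, make automatic differentiation (AD) return the consistent estimators of Poyiadjis et al. (2011). When the filter is stable, discarding old derivatives brings the error within a logarithm of the Monte Carlo rate (Olsson et al., 2008). Leaving the forward pass alone is then almost free.

Is an accurate run of a particle method always enough to determine its gradient? We show that the answer depends on a feature of the ordinary filter that is easy to overlook: each particle has one parent. Block and factored filters assemble a particle from several parents (Ng et al., 2002; Rebeschini and van Handel, 2015). So do genetic algorithms with crossover (Rabani et al., 1998) and the population dynamics of statistical physics (Mézard and Parisi, 2001).

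We prove three results for systems with $k\ge 2$ parents, under the boundedness and forgetting assumptions of Section 2.

1. The stop-gradient construction extends to these systems. After truncation its error is $O(N^{-\gamma})$ (Theorem 1).
2. In the worst case over the class, and over long horizons, no backward pass improves on this by more than a constant (Theorem 2). The backward pass may use unlimited computation and evaluate transition densities between any recorded particles.
3. Many small populations can be polynomially more informative than one large population of the same total size. They give gradient errors with exponent arbitrarily close to $1/2$ (Theorem 3).

The gap can be large. With two parents and $\rho=0.9$, guaranteeing gradient error $\epsilon$ takes about $\epsilon^{-8.6}$ particles in one population. With small populations, any exponent above $2$ suffices. All proofs are in the supplementary materials.

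## 2 Preliminaries

### 2.1 Particle filters with several parents

A model with $k$ parents consists of an initial density $M_0$, transition densities $M_t(x\mid x^{1:k})$, potentials $G_t^1,\dots,G_t^k$, and a function $\varphi$ of the final state. The densities and potentials depend on $\theta\in\mathbb R^d$. The state spaces are arbitrary.

The forward pass is on the left of Algorithm 1. Each new particle draws its $l$-th parent with probability proportional to $G^l_{t-1}$, and all these draws are conditionally independent. For $k=1$ this is the bootstrap filter. For a block filter, $G^l$ is the likelihood of block $l$, and $M_t$ takes block $l$ from parent $l$ before moving the assembled state.

Put $f_0=M_0$ and $f_t(x^{1:k},x)=M_t(x\mid x^{1:k})\prod_lG^l_{t-1}(x^l)$. For a measure $\mu$, define
$$\Gamma_t(\mu)(dx)=\Big(\int f_t(x^{1:k},x)\,\mu^{\otimes k}(dx^{1:k})\Big)dx,\qquad \Phi_t(\mu)=\frac{\Gamma_t(\mu)}{\Gamma_t(\mu)(1)} .$$
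The empirical measure $\eta_t^N$ of generation $t$ approximates $\eta_t=\Phi_t(\eta_{t-1})$, where $\eta_0$ has density $M_0$. The output $\hat J=\eta_T^N(\varphi)$ therefore estimates
$$J(\theta)=\eta_T(\varphi).$$

We want the gradient of $J$ at a fixed parameter value. We write $\partial$ for any one partial derivative and $s_t=\partial\log f_t$ for the local score. Its value at particle $i$ and that particle's parents is $s_t^i$. Let $\Phi_{u,t}=\Phi_t\circ\dots\circ\Phi_{u+1}$, and let $\|\cdot\|$ be the total variation norm.

Fix $A,b\ge1$ and $\rho\in(0,1)$. The class $\mathcal C=\mathcal C(k,b,A,\rho)$ consists of the models with the following properties.

**(A1) Boundedness.** We have $|\varphi|\le1$ and $1\le G_t^l\le b$. Near the given parameter, $f_t$ has fixed support and is continuously differentiable in $\theta$, with $|s_t|\le1$.

**(A2) Forgetting.** For all probability measures $\mu,\mu'$ and all $u\le t$,
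$$\|\Phi_{u,t}(\mu)-\Phi_{u,t}(\mu')\|\le A\rho^{t-u}\|\mu-\mu'\| .$$

For $k=1$, (A2) is the usual stability property of strongly mixing filters (Del Moral, 2004). For general $k$, it holds when changing one parent changes the law of the child by a small enough amount.

Constants $c,C>0$ depend only on $k,b,A,\rho$ unless stated otherwise. In particular, they do not depend on $N$, $T$, $d$ or the state spaces. Norms $\|\cdot\|_p$ refer to the randomness of the algorithm. Every model in $\mathcal C$ has an accurate forward pass: $\|\hat J-J\|_4\le C/\sqrt N$, by (7) below.

### 2.2 The stop-gradient operator

The expression $\bot(E)$ has the value of $E$, and AD treats it as a constant. Hence $f/\bot(f)$ has value one and derivative $\partial\log f$ (Foerster et al., 2018). Sampled states and indices are also treated as constants.

### 2.3 Backward passes

The *record* of a run contains:

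- all particles and parent indices;
- the values of $\varphi$ on the last generation;
- the values of $G_t^l$ and $M_t$, as functions of $\theta$, at all recorded particles and tuples of particles from the appropriate generations.

A *backward pass* is any function of the record, possibly randomized. It may depend on the class $\mathcal C$. It cannot simulate new states or evaluate the model at unrecorded ones. This definition covers stop-gradient weights, likelihood-ratio estimators with baselines fitted to the run, and estimators that average over alternative parents.

## 3 Method

### 3.1 Estimating gradients of expectations

**Algorithm 1.** A filter with $k$ parents (left) and its differentiable version with lag $L$ (right). Operations apply to all $i\in1{:}N$ and $l\in1{:}k$. At $t=0$ there are no parents and the product is empty.

| Forward pass | With stop-gradient weights |
|---|---|
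| **for** $t\in0{:}T$ | **for** $t\in0{:}T$ |
| $\quad a_t^{i,l}=j$ with probability $\bar w_{t-1}^{j,l}\propto G^l_{t-1}(x_{t-1}^j)$ | $\quad$ the same |
| $\quad x_t^i\sim M_t(\cdot\mid x_{t-1}^{a_t^{i,1}},\dots,x_{t-1}^{a_t^{i,k}})$ | $\quad$ the same |
| | $\quad v_t^i=\prod_l v_{t-1}^{a_t^{i,l}}$ |
| | $\quad$ **if** $t\ge T-L$: $\ v_t^i\leftarrow v_t^i\,f_t^i/\bot(f_t^i)$ |
| **return** $\frac1N\sum_i\varphi(x_T^i)$ | **return** $\sum_iv_T^i\varphi(x_T^i)\big/\sum_iv_T^i$ |

Here $f_t^i$ is $f_t$ evaluated at particle $i$ and its parents. All weights have value one, so both programs return $\hat J$. Applying AD to the right-hand program gives
$$\hat g_L=\frac1N\sum_i\tau_T^i\big(\varphi(x_T^i)-\hat J\big),\qquad \tau_t^i=\mathbf 1\{t\ge T-L\}\,s_t^i+\sum_l\tau_{t-1}^{a_t^{i,l}} .\tag{1}$$
For $k=1$ and $L=T$, this is the estimator of Ścibior and Wood for gradients of expectations.

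With several parents, truncation is essential. Suppose the potentials are constant and the scores are independent with unit variance. The expected conditional variance of $\tau_t^i$ then satisfies $V_t=1+k(1-1/N)V_{t-1}$ when nothing is truncated. It grows exponentially for $k\ge2$ and $N\ge3$.

**Theorem 1.** *Let $L=\min\{T,\lfloor\log N/\log(k/\rho^2)\rfloor\}$ and $\gamma=\log(1/\rho)/\log(k/\rho^2)$. If $k\ge2$, then for every model in $\mathcal C$ and all $N\ge1$, $T\ge0$,*
$$\|\hat g_L-\partial J\|_2\le C\min\Big\{\sqrt{k^T/N},\;N^{-\gamma}\Big\}.$$
*If $k=1$, the error is at most $C(1+\log N)/\sqrt N$.*

Scores from $j$ steps before the end contribute $O(\rho^j)$ to the gradient and $O(\sqrt{k^j/N})$ to the noise. The lag balances these two quantities. The bound $b$ on the potentials does not enter the exponent, although selection acts on every ancestor.

### 3.2 A lower bound for every backward pass

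Estimator (1) uses the record in a very simple way. One might hope to remove its noise by regression on the states, by averaging over parents, or by exploiting correlations among relatives. In the worst case, none of these changes the rate.

We state the result for a slightly more general forward pass. The particles may be divided in advance into *islands*, each running an independent copy of Algorithm 1. The unmodified forward pass is a single island of size $N$.

**Theorem 2.** *Let $k\ge2$ and $A\ge k/\rho$. Suppose that at most $N$ particles are divided into islands, each of size at least $m$. For every $T\ge0$ and every backward pass $\hat g$, there is a model in $\mathcal C$ with a scalar parameter such that*
$$\|\hat g-\partial J\|_2\ge c\min\Big\{\sqrt{k^T/N},\;N^{-\gamma},\;\sqrt{m/N}\Big\}.$$

Taking $m=N$ identifies the minimax error of the unmodified forward pass. For $k\ge2$ and $A\ge k/\rho$,
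$$\inf_{\hat g}\ \sup_{\mathcal C}\ \|\hat g-\partial J\|_2\;\asymp\;\min\Big\{\sqrt{k^T/N},\;N^{-\gamma}\Big\}.\tag{2}$$
The second term applies as soon as $T\ge\log N/\log(k/\rho^2)$, which is what we mean by a long horizon.

In the hard models, a particle inherits a hidden sign from one of its parents with probability $\rho$. The record shows the parents but does not show which one was copied. After $L$ steps, a sign has about $k^L$ possible recipients, and its correlation with each is $(\rho/k)^L$. These correlations sum to $\rho^L$, which is the size of the gradient. Their squares sum to only $(\rho^2/k)^L$. The main step of the proof shows that this smaller quantity bounds all the information about the sign, including information carried jointly by related particles.

## 4 Extensions

### 4.1 Reducing error with smaller populations

By Theorem 2, islands can improve the long-horizon rate only if they have fewer than order $N^{1-2\gamma}$ particles. In a small island, one ancestor fills many positions in the family tree of each descendant, which makes its influence easier to measure. Small islands are biased, but the bias can be removed by extrapolation.

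Fix $\beta\in(0,1)$ and set
$$m=\lceil N^\beta\rceil,\quad r=\lceil4+2/\beta\rceil,\quad n=\Big\lfloor\frac N{r^2m}\Big\rfloor,\quad L=\min\Big\{T,\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil\Big\}.$$
Run $n$ islands of each of the sizes $m,2m,\dots,rm$. Run one more island of size $m$, and use its output $\hat J_0$ as a baseline. When $n\ge1$, at most $N$ particles are used.

On an island of size $m'$ with output $\hat J$, compute
$$\frac1{m'}\sum_is_T^i\big(\varphi(x_T^i)-\hat J\big)+(\hat J-\hat J_0)\sum_{t=T-L}^{T-1}\sum_{i,l}\Big(s_t^{a_{t+1}^{i,l}}-\sum_j\bar w_t^{j,l}s_t^j\Big).\tag{3}$$
The second term is a likelihood-ratio estimator for the parent indices. Let $\bar g_j$ be the average of (3) over the $n$ islands of size $jm$, and return
$$\hat g_{\rm isl}=\sum_{j=1}^r\alpha_j\bar g_j,\qquad \alpha_j=\frac{(-1)^{r-j}j^{r-1}}{(j-1)!\,(r-j)!} .\tag{4}$$
These are Richardson weights: $\sum_j\alpha_j=1$, and $\sum_j\alpha_jj^{-p}=0$ for $1\le p<r$.

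Estimator (4) is a linear combination of local scores, with the same coefficients for every coordinate of $\theta$. Multiplying each $\log f_t^i$ by its stopped coefficient and summing gives a surrogate. One reverse-mode sweep through it returns all $d$ partial derivatives.

**Theorem 3.** *Let $k\ge1$ and $\beta\in(0,1)$. There are $C$ and $N_0$, depending only on $k,b,A,\rho,\beta$, such that for every model in $\mathcal C$, every $T\ge0$ and every $N\ge N_0$,*
$$\|\hat g_{\rm isl}-\partial J\|_2\le C\sqrt{\frac{m\log N}{N}} .$$

In the setting of Theorem 2, with a long horizon and $\beta<1-2\gamma$, this improves on (2) by a power of $N$. It uses no more simulator calls than the original run. For $\beta\le1-2\gamma$ it matches Theorem 2 up to $\sqrt{\log N}$.

### 4.2 Other targets

The lower bound does not arise from comparing a finite system with its limit. In the hard models, $\mathbb E\hat J=J$ for every population size, so Theorem 2 also applies to the gradient of the program's expected output.

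It applies to the score function too. If a final observation has likelihood proportional to $2+\varphi$, the log-likelihood of a hard model is $\log(2+J)$ up to a constant. Its derivative at the parameter used in the proof is $\partial J/2$.

## 5 Related Work

Ścibior and Wood (2021) introduced stop-gradient resampling for filters with one parent, building on Poyiadjis et al. (2011) and Foerster et al. (2018). Our truncation is the fixed-lag idea analyzed by Olsson et al. (2008), and the case $k=1$ of Theorem 1 is of the same kind as their bounds. Tan et al. (2024) discount old derivatives instead. Del Moral et al. (2010) and Dau and Chopin (2023) obtain stability by averaging over parents, under conditions that make transition kernels overlap. Assumption (A2) does not imply such overlap, and Theorem 2 covers these methods when they are applied to the record.

Other methods obtain gradients from additional simulation. Arya et al. (2022, 2026) follow coupled alternative executions. Jamal et al. (2026) estimate mean-field sensitivities from populations run at shifted values of each parameter. A recent preprint (arXiv:2612.40844) replays individual particles in a shared differentiable field. Estimator (4) needs local scores, but no coupling, explicit field or separate runs for each parameter. We are not aware of an earlier minimax rate for the problem in (2).

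Several of our tools are established. Expansions in the inverse population size appear in Del Moral et al. (2009) and in Chassagneux et al. (2022), who also use them for extrapolation. Vergé et al. (2015) study islands. The contrast between summed correlations and summed squared correlations is the one behind the Kesten–Stigum bound for broadcasting on trees (Evans et al., 2000). Variance that grows with neighborhood size is also familiar in experiments with network interference (Leung, 2022; Li and Wager, 2022).

## 6 Discussion

For stable systems with several parents, truncated stop-gradient weights are a minimax-optimal way to read a run, but a single large run is a poor source of gradients. Ścibior and Wood avoid likelihood-ratio terms for the parent indices because of their variance. On small islands, those same terms are nearly optimal.

The lower bound is a worst-case statement. Its models use large state spaces whose labels conceal what is inherited. A particular block filter, or a smooth model in low dimension, may admit a better backward pass. Our upper bounds assume multinomial selection and a known bound on $\rho$. The constant in Theorem 3 deteriorates as $\beta\to0$, and we have not tested the estimator numerically. We have also not determined the exact rate for island sizes strictly between $N^{1-2\gamma}$ and $N$.

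---

# Supplementary Materials

## A Detailed derivations

Let $\mathcal U_R$ be the convex set of complex measures at total variation distance less than $R$ from the probability measures. For a holomorphic function $H$ on $\mathcal U_R$, let $|H|_R$ be its supremum norm. By Cauchy's estimates, its derivatives of any fixed order are bounded on $\mathcal U_{R/2}$ by a constant times $|H|_R$.

Constants in this section may also depend on $R$ and on the order of an expansion. All our functionals are built from integrals by algebraic operations, logarithms and differentiation, so their values on empirical measures are measurable.

We write $\mathcal F_t$ for the history through generation $t$, and let $\Phi_0$ be the constant map with value $\eta_0$. The lemmas use only (A2) and the bounds on the potentials.

### A.1 Forgetting for complex perturbations

**Lemma 1.** *Let $|H|_R\le1$. There is $R'>0$ such that, for all $u\le t$, the function $F_u=H\circ\Phi_{u,t}-H(\eta_t)$ satisfies $|F_u|_{R'}\le C\rho^{t-u}$.*

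*Proof.* We have $\Gamma_t(\mu)(1)=\prod_l\mu(G_{t-1}^l)$, and each factor has real part at least $1/2$ on $\mathcal U_{1/(2b)}$. Thus $\Phi_t$ is holomorphic and uniformly bounded there. It is invariant under rescaling of $\mu$.

Let $\mu$ be a probability measure and $t>u$. Scale invariance gives $D\Phi_{u,t}(\mu)[\mu]=0$. By (A2), it follows that $\|D\Phi_{u,t}(\mu)[\mu']\|\le2A\rho^{t-u}$ for every probability measure $\mu'$. Splitting a complex measure into four positive parts gives
$$\|D\Phi_{u,t}(\mu)\|\le4A\rho^{t-u},$$
which also holds for $t=u$.

Put $\mu_v=\Phi_{u,v}(\mu)$ and $e_v=\Phi_{u,v}(\mu+e)-\mu_v$. Taylor expansion at each step gives
$$e_t=D\Phi_{u,t}(\mu)[e]+\sum_{v=u+1}^tD\Phi_{v,t}(\mu_v)[\mathcal E_v],\qquad\|\mathcal E_v\|\le C\|e_{v-1}\|^2 .$$
Suppose that $\|e_v\|\le8A\rho^{v-u}\|e\|$ for all $v<t$. The sum then has norm at most $C\rho^{t-u}\|e\|^2$. For $\|e\|$ below a fixed constant, induction therefore gives the same bound for every $t$, and all iterates are well defined.

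Choose $R'$ below this constant, with $8AR'\le R/2$. Then $\Phi_{u,t}(\mu+e)$ lies in $\mathcal U_{R/2}$ and is within $(8AR'+2A)\rho^{t-u}$ of $\eta_t$. Since $H$ is Lipschitz on $\mathcal U_{R/2}$, the claim follows. ∎

### A.2 The error of one sampling step

**Lemma 2.** *Let $|H|_R\le1$, and let $(x_i,\tau_i)_{i\le N}$ be independent copies of $(x,\tau)$, with $\tau$ real and bounded. For small $\lambda$, put*
$$h_N(\lambda)=H\Big(\frac1N\sum_ie^{\lambda\tau_i}\delta_{x_i}\Big),\qquad h(\lambda)=H\big(\mathbb E[e^{\lambda\tau}\delta_x]\big).$$
*Then*
$$\|h_N(0)-h(0)\|_4\le\frac C{\sqrt N},\quad \|h_N'(0)-h'(0)\|_2\le\frac{C\|\tau\|_2}{\sqrt N},\quad |\mathbb Eh_N''(0)-h''(0)|\le\frac{C\|\tau\|_2^2}N .\tag{5}$$

*Proof.* Let $\eta$ be the law of $x$ and $\eta^N$ the empirical measure. If $|F|_{R/2}\le1$, then
$$\big|\mathbb E[F(\eta^N)\mid x_1,\tau_1,x_2,\tau_2]-F(\eta)\big|\le C/N .$$
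To see this, replace each $\delta_{x_i}$ by $\eta$ in turn. The first two replacements cost $O(1/N)$. Each other replacement costs $O(1/N^2)$ in expectation, because its linear term has mean zero.

The derivatives are
$$h_N'(0)=\frac1N\sum_i\tau_i\,DH(\eta^N)[\delta_{x_i}],$$
$$h_N''(0)=\frac1N\sum_i\tau_i^2\,DH(\eta^N)[\delta_{x_i}]+\frac1{N^2}\sum_{i,j}\tau_i\tau_j\,D^2H(\eta^N)[\delta_{x_i},\delta_{x_j}] .$$
Apply the replacement bound to $H$, $DH(\cdot)[\delta_{x_1}]$ and $D^2H(\cdot)[\delta_{x_1},\delta_{x_2}]$. The terms with $i=j$ contribute $O(\|\tau\|_2^2/N)$. The biases of $h_N(0)$, $h_N'(0)$ and $h_N''(0)$ are therefore at most $C/N$, $C\|\tau\|_2/N$ and $C\|\tau\|_2^2/N$.

Replacing one sample changes $h_N(0)$ by at most $C/N$, so the bounded differences inequality gives the first claim. Replacing $(x_1,\tau_1)$ by $(x_1',\tau_1')$ changes $h_N'(0)$ by at most
$$\frac CN\Big(|\tau_1|+|\tau_1'|+\frac1N\sum_i|\tau_i|\Big).$$
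The Efron–Stein inequality gives the second claim. ∎

With $F_u$ as in Lemma 1, we have the telescoping identity
$$H(\eta_t^N)-H(\eta_t)=\sum_{u=0}^t\big[F_u(\eta_u^N)-F_u(\Phi_u(\eta_{u-1}^N))\big].\tag{6}$$
Given $\mathcal F_{u-1}$, generation $u$ is an independent sample from $\Phi_u(\eta_{u-1}^N)$. Lemmas 1 and 2 thus give
$$\|H(\eta_t^N)-H(\eta_t)\|_4\le C|H|_R/\sqrt N .\tag{7}$$

### A.3 Expansion in the population size

**Lemma 3.** *Let $r\ge1$ and $|H|_R\le1$. For every $t$ there are numbers $c_1,\dots,c_{r-1}$, independent of $m$, such that*
$$\Big|\mathbb EH(\eta_t^m)-H(\eta_t)-\sum_{j=1}^{r-1}c_jm^{-j}\Big|\le Cm^{-r}\qquad\text{for all }m\ge1 .$$
*The constant does not depend on $t$.*

*Proof.* First take $m$ independent samples from a probability measure $\eta$, and a function $F$ with $|F|_{R'}\le1$. Define
$$\Delta_zF(\mu)=\int\big[F(\mu+z(\delta_x-\eta))-F(\mu)\big]\,\eta(dx).$$
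Writing $\Delta=\Delta_{1/m}$, we have $\mathbb EF(\eta^m)=(I+\Delta)^mF(\eta)$. For $m\ge r$, Newton's formula gives
$$(I+\Delta)^m=\sum_{j<r}\binom mj\Delta^j+\sum_{i=0}^{m-r}\binom{m-1-i}{r-1}\Delta^r(I+\Delta)^i .$$

The linear term in each $\Delta$ integrates to zero. Apply Taylor's formula with integral remainder to each of the $r$ factors in $\Delta^r$. Since $r+i\le m$, every point at which a derivative is evaluated is a probability measure. Hence $|\Delta^r(I+\Delta)^iF(\eta)|\le Cm^{-2r}$. The coefficients in the second sum add up to $\binom mr$, so that sum is $O(m^{-r})$.

For $j<r$, the function $(z,\eta)\mapsto\Delta_z^jF(\eta)$ is holomorphic and bounded for small $|z|$ and $\eta\in\mathcal U_{R'/2}$. When $\eta$ is a probability measure, it vanishes to order $2j$ at $z=0$. Expand it in $z=1/m$ and multiply by the polynomial $\binom mj$. This gives
$$\mathbb EF(\eta^m)=F(\eta)+\sum_{j=1}^{r-1}m^{-j}\mathcal A_jF(\eta)+O(m^{-r}),\qquad|\mathcal A_jF|_{R'/2}\le C,\tag{8}$$
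with linear operators $\mathcal A_j$ that do not depend on $m$. Enlarging the constant covers the finitely many small values of $m$.

Now take expectations in (6) and apply (8) conditionally:
$$\mathbb EH(\eta_t^m)-H(\eta_t)=\sum_{u=0}^t\sum_{j=1}^{r-1}m^{-j}\,\mathbb E\big[(\mathcal A_jF_u)(\Phi_u(\eta_{u-1}^m))\big]+O(m^{-r}).$$
For $r=1$ this is the claim. For larger $r$, the function $(\mathcal A_jF_u)\circ\Phi_u$ has norm at most $C\rho^{t-u}$ on a fixed smaller neighborhood, and it is constant when $u=0$. Apply the claim of order $r-j$ to it, by induction. The remainders sum geometrically over $u$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Splitting by generation.** Let $H_t(\mu)=\Phi_{t,T}(\mu)(\varphi)$ for $t<T$, and $H_T(\mu)=\mu(\varphi)/\mu(1)$. These functions are scale invariant and satisfy $H_{t-1}=H_t\circ\Phi_t$. By Lemma 1, $|H_t-J|_R\le C\rho^{T-t}$ for a fixed $R$.

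Let $\dot\Gamma_u$ be $\Gamma_u$ with $f_u$ replaced by $f_us_u$, and set
$$K_u(\mu)=DH_u(\Phi_u(\mu))\Big[\frac{\dot\Gamma_u(\mu)}{\Gamma_u(\mu)(1)}\Big],\qquad g_u=K_u(\eta_{u-1}).$$
For $u=0$, this means the constant $DH_0(\eta_0)[s_0\eta_0]$. On a fixed neighborhood of the probability measures, $K_u$ is holomorphic with norm at most $C\rho^{T-u}$.

The quantity $J$ is a ratio of two integrals over a finite $k$-ary tree, with one factor $f_t$ for each vertex of generation $t$. By (A1) we may differentiate under the integrals. Grouping the terms by generation gives
$$\partial J=\sum_{u=0}^Tg_u,\qquad|g_u|\le C\rho^{T-u}.\tag{9}$$

Estimator (1) is linear in the scores. Fix $u\ge T-L$ and retain only the scores of generation $u$. Thus $\tau_u^i=s_u^i$, and each later $\tau_t^i$ is the sum over the particle's parents. Call the resulting estimator $\hat g^{(u)}$. We will show that
$$\|\hat g^{(u)}-g_u\|_2\le C\sqrt{k^{T-u}/N}.\tag{10}$$

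Put
$$\mu_t(\lambda)=\frac1N\sum_ie^{\lambda\tau_t^i}\delta_{x_t^i},\qquad V_t=\mathbb E\operatorname{Var}(\tau_t^1\mid\mathcal F_{t-1}).$$
For $t>u$, the pairs $(x_t^i,\tau_t^i)$ are conditionally independent and identically distributed, with
$$\mathbb E[\mu_t(\lambda)\mid\mathcal F_{t-1}]=\frac{\Gamma_t(\mu_{t-1}(\lambda))}{\Gamma_t(\eta_{t-1}^N)(1)} .\tag{11}$$

**Growth of the variance.** We claim that $V_t\le Ck^{t-u}$. Clearly $V_u\le1$. Fix $t>u$. For $u\le w<t$, let $\Lambda_w(\mu)$ be the logarithm of the total mass of $\Gamma_t\circ\dots\circ\Gamma_{w+1}(\mu)$. Each $\Gamma_v$ is homogeneous of degree $k$, so
$$\Lambda_w(\mu)=\sum_{v=w+1}^tk^{t-v}\sum_l\log\big[\Phi_{w,v-1}(\mu)(G_{v-1}^l)\big].$$
By Lemma 1, after subtraction of a constant, $\Lambda_w$ has norm at most $Ck^{t-w}$ on a fixed neighborhood.

Define $Q_w=\mathbb E\,\partial_\lambda^2\Lambda_w(\mu_w(\lambda))\big|_{\lambda=0}$. Since $|\tau_u^i|\le1$, we have $|Q_u|\le Ck^{t-u}$. By (11), $Q_{t-1}=V_t$.

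Rescaling $\mu$ by $z>0$ adds $k^{t-w}\log z$ to $\Lambda_w(\mu)$. We may therefore center the $\tau_w^i$ at their conditional mean without changing the second derivative. The last bound in (5), together with (11) and $\Lambda_w\circ\Gamma_w=\Lambda_{w-1}$, gives
$$|Q_w-Q_{w-1}|\le Ck^{t-w}V_w/N\qquad(u<w<t).$$
Summing over $w$,
$$\frac{V_t}{k^{t-u}}\le C+\frac CN\sum_{u<w<t}\frac{V_w}{k^{w-u}} .$$
Since $t-u\le L\le CN$, Gronwall's inequality proves the claim.

**Error of the estimator.** Let $D_t=\partial_\lambda H_t(\mu_t(\lambda))|_{\lambda=0}$, so that $D_T=\hat g^{(u)}$. Scale invariance again allows centering. The second bound in (5) and identity (11) give
$$\|D_t-D_{t-1}\|_2\le C\rho^{T-t}\sqrt{V_t/N}\qquad(t>u).$$
In the same way, $\|D_u-K_u(\eta_{u-1}^N)\|_2\le C/\sqrt N$. By (7), $\|K_u(\eta_{u-1}^N)-g_u\|_2\le C/\sqrt N$. Adding these bounds proves (10).

Combining (9) and (10),
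$$\|\hat g_L-\partial J\|_2\le C\rho^L\,\mathbf 1\{L<T\}+C\sum_{j=0}^L\sqrt{k^j/N}.$$
At $L_*=\log N/\log(k/\rho^2)$ we have $\rho^{L_*}=\sqrt{k^{L_*}/N}=N^{-\gamma}$. For $k\ge2$ the sum is bounded by a constant times its last term. For $k=1$ it has $L+1$ equal terms. Both statements follow. ∎

### B.2 Proof of Theorem 2

**The hidden dynamics.** Fix an integer $L\le T$ with $k^L\le m$, a number $\varepsilon\in[0,1]$, and a small constant $\kappa\in(0,1]$ chosen below. All potentials equal one, so parents are uniform within their island. Each particle has a hidden value $h\in\{-1,0,1\}$, which is zero before time $T-L$.

At time $T-L$, a particle receives a visible sign $\sigma$ with mean $\theta/2$. It sets $h=\sigma\xi$, where $\xi$ is an independent sign with mean $\varepsilon$. We call these particles *sources*.

Each later particle draws a hidden *selector*. The selector points to each of the $k$ parent slots with probability $\rho/k$, and to none with probability $1-\rho$. The particle copies the value of the selected parent, or takes the value zero if there is none.

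At time $T$, a particle outputs a sign $Y$. If $h\ne0$ and a coin of probability $\kappa$ succeeds, then $Y=h$. Otherwise $Y$ is an independent fair sign. Set $\varphi=Y$. For every population size,
$$\mathbb E\hat J=J(\theta)=\tfrac12\kappa\varepsilon\rho^L\theta .\tag{12}$$
We work at $\theta=0$.

**Concealing the values.** Let $\omega$ collect a particle's private noise: $\xi$, the selector, the coin and the fair sign. It has a law $P$ on a finite set. Partition a circle of length one into arcs indexed by $(\omega,h)$, of lengths $P(\omega)/3$.

Take a large integer $D$ and independent uniform keys $U_{t,n}$ on the circle, for $t\le T$ and $n\le D$. A *label* at time $t$ is a pair $(n,y)$ with $y$ on the circle. It encodes the index $(\omega,h)$ of the arc containing $y+U_{t,n}$.

A state consists of its label, the integers $n$ of its $k$ parents in order, and the sign $\sigma$ if it is a source. Draw the label uniformly among those whose encoded $h$ follows the rule above, given the encoded $\omega$, the parents and $\sigma$. For each $n$, the permitted values of $y$ have total length exactly $1/3$. This reproduces the hidden dynamics. On its support, the transition density equals $3/D$, multiplied by $(1+\theta\sigma/2)/2$ for a source.

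Every choice of keys gives a model satisfying (A1). For (A2), note that each step contracts the law of $h$ by a factor $\rho$ or better, and draws $n$ independently of $h$. The law of a full state is a $k$-Lipschitz function of the previous law of $(n,h)$. Hence $\Phi_{u,t}$ has Lipschitz constant at most $k\rho^{t-u-1}\le A\rho^{t-u}$ for $t>u$.

Except with probability at most $N^2(T+1)^2/D$, all the integers $n$ in the run are distinct. In that case:

- averaged over the keys, the coordinates $y$ are uniform and independent of each other and of the hidden dynamics;
- the density of a particle given any tuple other than its actual parents is zero;
- the density given its actual parents is the known function above.

The record then consists of the parent graph, the source signs $\sigma$, the outputs $Y$, and independent noise whose law does not depend on $\varepsilon$.

**Reduction to one source.** Let $P_\varepsilon$ be the joint law of the graph, $\sigma$ and $Y$. The hidden source values are independent fair signs for every $\varepsilon$. Thus $P_0$ makes $\sigma$ and $Y$ independent given the graph, with the same conditional marginals as under $P_\varepsilon$. It follows that
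$$\mathrm{KL}(P_\varepsilon\,\|\,P_0)=I(\sigma;Y\mid\text{graph}).$$
This quantity is additive over islands. Consider one island, of size $\ell\ge m$, and number generations $j=0,\dots,L$ from the sources.

Fix a source $i$. Let $S_j$ be the set of particles in generation $j$ whose chain of selectors leads to $i$. Let $O_j$ be the set whose chain leads to another source. Let $\mathcal R$ contain the graph, the signs and values of all other sources, the sets $O_j$, and the selectors of their members.

The pair $(\sigma_i,h_i)$ is independent of $\mathcal R$. The $i$-th term in the chain rule for mutual information is therefore at most
$$I(\sigma_i;Y\mid\mathcal R)\le\varepsilon^2I(h_i;Y\mid\mathcal R).$$
Here we used the strong data processing inequality: a binary symmetric channel with correlation $\varepsilon$ contracts mutual information by a factor $\varepsilon^2$ (Ahlswede and Gács, 1976).

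Given the graph, specifying $\mathcal R$ constrains each selector separately. A selector outside $O_j$ is only required not to point into $O_{j-1}$. Conditionally on $\mathcal R$, these selectors remain independent. Redraw them from their conditional laws, and let $S_j'$ be the resulting copy of $S_j$.

Given $\mathcal R$, the outputs on $O_L$ are independent of $h_i$ and of the other outputs. Given also $h_i$, the other outputs have density
$$y\mapsto\mathbb E\Big[\prod_{v\in S_L}(1+\kappa h_iy_v)\,\Big|\,\mathcal R,h_i\Big]$$
with respect to fair signs. The second moment of this density is $\mathbb E[(1+\kappa^2)^{|S_L\cap S_L'|}\mid\mathcal R]$. Mutual information is at most the average relative entropy from any reference law, and relative entropy is at most the $\chi^2$ divergence. Consequently,
$$I(h_i;Y\mid\mathcal R)\le\mathbb E\big[(1+\kappa^2)^{|S_L\cap S_L'|}-1\big].\tag{13}$$

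**The overlap of the two copies.** Averaged over the graph, the sets can be generated one generation at a time. Each particle draws its parents and its selector. If the selector does not point into $O_{j-1}$, the particle draws a second selector conditioned on the same event.

Condition on $(O,S,S')=(O_{j-1},S_{j-1},S_{j-1}')$. The new particles are independent. Each belongs to $O_j$, $S_j$ and $S_j'$ with probabilities $\rho|O|/\ell$, $\rho|S|/\ell$ and $\rho|S'|/\ell$. If $n_E$ counts its parent slots that point into a set $E$, then
$$\Pr(v\in S_j\cap S_j')=\frac{\rho^2}{k^2}\,\mathbb E\Big[\frac{n_Sn_{S'}}{1-\rho n_O/k}\Big].$$
Use $(1-\rho n_O/k)^{-1}\le1+\rho n_O/(k(1-\rho))$, and expand $n_Sn_{S'}$ over pairs of slots. Since $O$ is disjoint from $S\cup S'$, this gives
$$\Pr(v\in S_j\cap S_j')\le\frac{\rho^2}{\ell}\Big(\frac{|S\cap S'|}k+\frac{|S||S'|}\ell\Big)\exp\Big(\frac{\rho}{1-\rho}\frac{|O|}\ell\Big).\tag{14}$$

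Define
$$B=\frac{\rho}{(1-\rho)(1-\sqrt\rho)},\qquad\zeta_j=\kappa^2\rho^{(L-j)/2},\qquad W_j=\exp\Big(\zeta_j(|S_j|+|S_j'|)+B\frac{|O_j|}\ell\Big).$$
Choose $\kappa$ so that $\rho(e^{2\zeta}-1)/2\le\sqrt\rho\,\zeta$ for $0\le\zeta\le\kappa^2$. Choose $m_0$ so that $\rho\ell(e^{B/\ell}-1)\le\sqrt\rho B$ for all $\ell\ge m_0$. Assume for now that $m\ge m_0$.

The weight $W_j$ is a product of conditionally independent, identically distributed factors $w_v\ge1$, one for each particle. For $n\in\{0,1,2\}$ we have $e^{n\zeta}-1\le n(e^{2\zeta}-1)/2$. Our choices therefore give
$$(\mathbb Ew_v)^\ell\le\exp\Big(\zeta_{j-1}(|S|+|S'|)+\sqrt\rho B\frac{|O|}\ell\Big)=W_{j-1}\exp\Big(-\frac\rho{1-\rho}\frac{|O|}\ell\Big).\tag{15}$$

Let $p_j=\mathbb E[|S_j\cap S_j'|W_j]$ and $q_j=\mathbb E[|S_j||S_j'|W_j]$. Expand these as sums over one and two distinguished particles. Each distinguished particle has $w_v\le e^{2\zeta_j}$, and (15) bounds the product of the remaining factors. With (14), we obtain
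$$p_j\le e^{2\zeta_j}\rho^2\Big(\frac{p_{j-1}}k+\frac{q_{j-1}}\ell\Big),\qquad q_j\le p_j+e^{4\zeta_j}\rho^2q_{j-1}.$$
Divide both sequences by $\rho^{2j}\exp(4\sum_{v=1}^j\zeta_v)$. The exponential factor is bounded by a constant, and the rescaled sequences satisfy
$$\tilde p_j\le\tilde p_{j-1}/k+\tilde q_{j-1}/\ell,\qquad\tilde q_j\le\tilde p_j+\tilde q_{j-1}.$$

Since $k\ge2$, their sum grows by at most a factor $1+2/\ell$ per step. Initially it is bounded by a constant, and $L\le\ell$, so it stays bounded. The first recursion then gives $\tilde p_L\le C(k^{-L}+1/\ell)\le Ck^{-L}$.

The right side of (13) is at most $\kappa^2p_L$. Summing over all sources on all islands,
$$\mathrm{KL}(P_\varepsilon\,\|\,P_0)\le C\varepsilon^2N(\rho^2/k)^L .\tag{16}$$
For $L=0$, this follows directly from (13) for islands of any size.

**Conclusion.** If $m\ge m_0$, take
$$L=\min\big\{T,\ \lfloor\log N/\log(k/\rho^2)\rfloor,\ \lfloor\log_km\rfloor\big\}.$$
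Otherwise take $L=0$. Set $\varepsilon=c_0\sqrt{(k/\rho^2)^L/N}$, which is at most one if $c_0\le1$.

Choose $c_0$ small and $D$ large. By (16) and Pinsker's inequality, the laws of the record under $\varepsilon$ and under $0$, averaged over the keys, differ by at most $1/2$ on every event. By (12), the two gradients differ by $\frac12\kappa c_0\sqrt{k^L/N}$.

Any estimator therefore misses by at least half this amount with probability at least $1/4$ under one of the two mixtures, and hence for some fixed choice of keys. Finally, in both cases for $L$,
$$\sqrt{k^L/N}\ge c\min\big\{\sqrt{k^T/N},\,N^{-\gamma},\,\sqrt{m/N}\big\}.\qquad∎$$

### B.3 Proof of Theorem 3

**A tilted system.** Append to each state its local score $s$. The law of the enlarged state at time $t$ is a Lipschitz function of the law of the original state at time $t-1$. The enlarged system therefore satisfies (A2), with a larger $A$.

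For real $\lambda$, multiply the potentials at times $t\ge T-L$ by $e^{\lambda s}$. Replace the output by $H^\lambda(\eta)=\eta(e^{\lambda s}\varphi)/\eta(e^{\lambda s})$. This tilted system is used only in the analysis.

Choose a fixed number of steps over which the untilted flow has Lipschitz constant at most $1/4$. The one-step maps and their derivatives are uniformly Lipschitz in the probability measure and in $\lambda$. There is thus a constant $\lambda_0\in(0,1]$ such that, for $|\lambda|\le\lambda_0$, the tilted flow has Lipschitz constant at most $1/2$ over the same number of steps. After rescaling their potentials, the tilted systems satisfy the hypotheses of Lemma 3 with common constants.

Let $E_{m'}(\lambda)$ be the expected output of the tilted system with $m'$ particles, and let $J_L(\lambda)$ be its limit. In the limit, tilting amounts to replacing $f_t$ by $f_te^{\lambda s_t}$ for $t\ge T-L$. The calculation behind (9) gives $J_L'(0)=\sum_{u\ge T-L}g_u$. By the choice of $L$,
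$$|J_L'(0)-\partial J|\le C/N .\tag{17}$$

**Bias.** Only the output and the probabilities of the parent indices depend on $\lambda$. Differentiating them at zero shows that (3) has expectation $E_{m'}'(0)$. The baseline does not affect this expectation, because it is independent of the island and multiplies a sum with mean zero. Thus
$$\mathbb E\hat g_{\rm isl}=\Psi_m'(0),\qquad\text{where }\Psi_m=\sum_{j=1}^r\alpha_jE_{jm}.$$
Lemma 3 and the identities for the $\alpha_j$ give
$$\sup_{|\lambda|\le\lambda_0}|\Psi_m(\lambda)-J_L(\lambda)|\le Cm^{-r}.$$

We next transfer this bound to the derivative. At most $kLm'$ parent draws depend on $\lambda$. Each of their log-probabilities has bounded first and second derivatives, as does the output. Hence $|E_{m'}''|\le C(L+1)^2m'^2$ on $[-\lambda_0,\lambda_0]$.

For a twice differentiable function, $|F'(\lambda)|\le2\sup|F|/z+z\sup|F''|$, with suprema over $[\lambda,\lambda+z]$. Apply this to $F=\Psi_m-\Psi_{2m}$ with $z=m^{-r/2}$, which is at most $\lambda_0/2$ for large $N$. We obtain
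$$\sup_{|\lambda|\le\lambda_0/2}|\Psi_m'-\Psi_{2m}'|\le C(L+1)^2m^{2-r/2}.$$
Keeping $L$ fixed, the same bound holds with $2^im$ in place of $m$. Since $r>4$, these bounds are summable in $i$. The derivatives $\Psi_{2^im}'$ therefore converge uniformly, and their limit is $J_L'$. Using $r\ge4+2/\beta$ and (17),
$$|\mathbb E\hat g_{\rm isl}-\partial J|\le C(L+1)^2m^{2-r/2}+C/N\le C(\log N)^2/N .$$

**Variance.** The first term of (3) is bounded by $2$. The sum in its second term consists of at most $kLm'$ bounded martingale differences, so its $L^4$ norm is at most $C\sqrt{Lm}$. By (7), $\|\hat J-\hat J_0\|_4\le C/\sqrt m$. Hölder's inequality bounds the second moment of (3) by $C(L+1)$.

Given $\hat J_0$, the island estimators are independent and their means do not depend on $\hat J_0$. Hence, for large $N$,
$$\operatorname{Var}(\hat g_{\rm isl})\le\frac{C(L+1)}n\le\frac{Cm\log N}N .$$
The squared bias is of smaller order, which proves the theorem. ∎
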